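# The Cesàro Value Iteration under Disturbances: A Sharp Condition for Infinite-Horizon Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the limit of the Cesàro value iteration is a cost that one controller can guarantee over the infinite horizon. We treat continuous systems with compact state and input sets, worst-case disturbances and noise, without periodicity or dissipativity assumptions. The answer is governed by the Dini condition $\int_0^1\omega(r)/r\,dr<\infty$ on a concave modulus $\omega$. If it holds, and the iteration converges uniformly with error $O(\omega(1/N))$ up to additive constants, then the limit is the optimal worst-case infinite-horizon Cesàro cost. A predictive controller with an adaptive horizon then attains this cost up to any tolerance. For almost every stage cost, in the sense of a small random perturbation, convergence and optimality of the limit already follow if the Bellman equation has a solution with modulus of continuity $O(\omega)$. Both results are sharp. For every modulus violating the Dini condition, we construct a system with disturbances and a $C^1$-open set of costs that meet all other hypotheses, but for which no controller can approach the limit.

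## I. Introduction

Undiscounted value iteration may oscillate, and when it converges it may converge to the wrong cost. Mair, Schwenkel, Müller and Allgöwer [1] address both problems by minimizing the Cesàro mean of the accumulated cost. The resulting Cesàro value iteration (CVI) uses the discount factor $\frac{N-1}{N}$ in step $N$, as do earlier schemes for finite Markov decision processes [2], [3]. Its iterates are the value functions of linearly discounted economic model predictive control (EMPC) [4]. In [1], convergence is proved for controllable deterministic systems that are strictly dissipative with respect to a minimal periodic orbit. The limit is identified with the ordinary infinite-horizon cost when that cost is well defined. Closed-loop Cesàro costs for periodic operation are studied in [5].

The CVI optimizes first and lets the horizon grow afterwards, so each horizon has its own controller. Its limit solves the infinite-horizon problem only if a single controller is nearly optimal for all long horizons. We study this question for arbitrary optimal operating behavior, with worst-case disturbances and noise. It is decided by the Dini condition

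$$\int_0^1\frac{\omega(r)}{r}\,dr<\infty. \tag{1}$$

First, suppose that the CVI converges uniformly, with error $O(\omega(1/N))$ up to additive constants. Under (1), its limit is the optimal infinite-horizon cost, and an EMPC scheme with an adaptive horizon attains it up to any tolerance (Theorem 4). Prescribed horizon schedules can all fail (Example 3).

Second, for almost every stage cost, nothing needs to be assumed about the iteration. If the Bellman equation has a solution with modulus of continuity $O(\omega)$ and (1) holds, then the CVI converges to the optimal infinite-horizon cost (Theorem 6). This covers all Hölder continuous solutions.

Third, both statements fail for every modulus that violates (1), and they fail on an open set of costs (Theorem 8). Thus, under disturbances, the CVI can converge uniformly to a solution of the Bellman equation that is not an achievable cost.

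The closest earlier work is by Thuijsman and Vrieze, who study the Cesàro cost for games with finitely many states and actions under the name *total reward*. They show that memory can be necessary [6]. They also outline a proof that the value exists if the average value is zero and both players have stationary average-optimal strategies [7]. We know of no corresponding result for games on uncountable state spaces. The idea of adapting a discount rate to the observed trajectory, with an integral as potential function, is due to Mertens and Neyman [8]. They treat the average cost under a bounded variation condition on the discounted values. The exponentially discounted analogue of the CVI limit exists in discrete weak KAM theory [9], but need not exist for nonconvex Hamilton–Jacobi equations [10]. For finite-state games, generic uniqueness of the Bellman solution is shown in [11], with a quantitative version for deterministic games in [12]. We need an estimate of this kind on uncountable state spaces and prove it in the Appendix.

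*Outline:* Section II sets up the problem and Section III states the results. Section IV proves the two positive theorems, and Section V specializes them to finite state sets. Section VI proves sharpness, and Section VII concludes.

*Notation:* For a bounded function $v$, let $\|v\|$ be its supremum norm and $\operatorname{sp}(v):=\sup v-\inf v$. A *modulus* is a continuous, concave, strictly increasing and unbounded function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. A modulus is subadditive, and $\omega(r)/r$ is non-increasing. It is a *Dini modulus* if (1) holds, or equivalently if $\sum_j\omega(a^{-j})<\infty$ for one, and hence every, $a>1$. The set $C^\omega_L$ consists of the functions on the state set with $|v(x)-v(x')|\le L\omega(|x-x'|)$, and $C^\omega:=\bigcup_LC^\omega_L$. A modulus equal to $|\log r|^{-a}$ near zero is Dini if and only if $a>1$, and its class $C^\omega$ contains all Hölder functions. We set $\operatorname{sign}0:=1$.

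## II. Cesàro Value Iteration under Disturbances

We study the system

$$x(k+1)=f(x(k),u(k),w(k),\xi(k)) \tag{2}$$

with state $x(k)\in\mathbb X$, input $u(k)\in\mathbb U$, disturbance $w(k)\in\mathbb W$, i.i.d. noise $\xi(k)$ and stage cost $\ell(x,u,w)$. Let $\mathbb U(x)$ be the set of inputs for which $f(x,u,w,\xi)\in\mathbb X$ almost surely for every $w$. At time $k$, the controller selects $u(k)\in\mathbb U(x(k))$. The disturbance then selects $w(k)$ knowing $u(k)$, and finally $\xi(k)$ is drawn. Controllers $\pi$ and disturbance strategies $\sigma$ are Borel functions of the history.

**Assumption 1 (Continuity and compactness).** The sets $\mathbb X,\mathbb U,\mathbb W$ are nonempty compact subsets of Euclidean spaces, $\ell$ is continuous, and $\mathbb U(x)\ne\emptyset$ for all $x\in\mathbb X$. The function $f$ is Borel, and the law of $f(x,u,w,\xi)$ is weakly continuous in $(x,u,w)$.

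The last condition holds if $f$ is continuous. Without $w$ and $\xi$, this is the basic setting of [1].

For bounded $v:\mathbb X\to\mathbb R$, define

$$Tv(x):=\inf_{u\in\mathbb U(x)}\sup_{w\in\mathbb W}\big\{\ell(x,u,w)+\mathbb E\,v(f(x,u,w,\xi))\big\},$$

using the outer expectation if $v$ is not Borel. If $v$ is lower semicontinuous, so is the expression in braces, and $\mathbb U(\cdot)$ has a closed graph. Hence $Tv$ is lower semicontinuous and a Borel feedback attains the infimum [13, Prop. 7.33]. We call this feedback *greedy* for $v$. The disturbance can approach the supremum in a Borel way by choosing from a countable dense subset of $\mathbb W$.

The operator $T$ is monotone and satisfies $T(v+a)=Tv+a$ for $a\in\mathbb R$. Every operator $S$ with these two properties is nonexpansive for $\|\cdot\|$ and for $\operatorname{sp}$. Its growth rate $\gamma(S):=\lim_N\frac1N\sup S^N0$ exists by subadditivity. Iterating an inequality $S^lv\le v+a$ or $S^lv\ge v+a$ gives

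$$\inf(S^lv-v)\le l\,\gamma(S)\le\sup(S^lv-v). \tag{3}$$

Put $\ell^\star:=\gamma(T)$, $\bar\ell:=\ell-\ell^\star$ and $\bar T:=T-\ell^\star$. The Bellman equation for a bounded function $h$ is

$$h=\bar Th. \tag{4}$$

By (3), $h$ solves (4) as soon as $Th-h$ is constant.

Writing $\bar\ell_k:=\bar\ell(x(k),u(k),w(k))$, the Cesàro cost from $x(0)=x$ is

$$J_N(x,\pi,\sigma):=\mathbb E\,\frac1N\sum_{n=1}^{N}\sum_{k=0}^{n-1}\bar\ell_k=\mathbb E\sum_{k=0}^{N-1}\Big(1-\frac kN\Big)\bar\ell_k .$$

Backward induction, as in [1], shows that $V_N(x):=\inf_\pi\sup_\sigma J_N(x,\pi,\sigma)$ obeys the CVI

$$V_N=\bar TY_{N-1},\qquad Y_N:=\tfrac{N}{N+1}V_N,\qquad Y_0:=0. \tag{5}$$

A greedy feedback $\mu_N$ for $Y_{N-1}$ is the EMPC feedback with horizon $N$. The optimal infinite-horizon Cesàro cost is

$$V^\star(x):=\inf_\pi\sup_\sigma\limsup_{N\to\infty}J_N(x,\pi,\sigma).$$

**Definition 2 (Uniform value).** A bounded function $V$ is the *uniform value* if for every $\varepsilon>0$ there exist $\pi_\varepsilon$, $\sigma_\varepsilon$ and $N_0$ such that

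$$J_N(x,\pi_\varepsilon,\sigma)\le V(x)+\varepsilon,\qquad J_N(x,\pi,\sigma_\varepsilon)\ge V(x)-\varepsilon$$

for all $N\ge N_0$, $x$, $\pi$ and $\sigma$.

If the uniform value $V$ exists, then $V=V^\star$ and $V_N\to V$ uniformly. By (5), every uniform limit of the CVI solves (4). The next example, a relative of the Bad Match [6], shows that such a limit can be hard to achieve.

**Example 3.** Let $\mathbb X=\mathbb W=\{-1,1\}$, $\mathbb U=[-1,1]$, $f=w$ and $\ell=x-w+uw$. Then $\ell^\star=0$, $V_N(x)=x$ and $\mu_N\equiv1/N$. Nevertheless, every feedback $u(k)=\kappa_k(x(k))$ has worst-case infinite-horizon cost at least $x+1$. This includes EMPC with any prescribed sequence of horizons.

Indeed, the partial sums of the cost are $x(0)-x(n)+\sum_{k<n}u(k)w(k)$. Let $A_k(y)\ge0$ be the supremum of $\sum_{t=k}^{n-1}u(t)w(t)$ over $n\ge k$ and all disturbances, given $x(k)=y$. Choosing $w=\operatorname{sign}u$ never decreases this sum, so $A_0(x)=\infty$ implies an infinite worst-case cost.

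Otherwise, we can write $A_k(y)=a_k+d_ky$ for $k\ge1$, with $a_k\ge0$. Optimizing over $w(k)$ gives

$$A_k(y)-a_{k+1}\ge|\kappa_k(y)+d_{k+1}|,\qquad y=\pm1 .$$

The two left-hand sides are nonnegative, with sum $2(a_k-a_{k+1})$ and difference $2d_k$. Hence they are summable in $k$, and so are $|d_k|$ and $|\kappa_k(\pm1)|$. The disturbance now plays $\operatorname{sign}u$ until the tail of $\sum_k\max_y|\kappa_k(y)|$ is below $\varepsilon$, and plays $-1$ afterwards. The resulting cost is at least $x+1-\varepsilon$.

## III. Optimality of the Cesàro Value Function

Example 3 suggests letting the horizon react to the trajectory. The following *adaptive-horizon scheme* has four parameters: a bounded Borel function $\hat V$, a modulus $\delta$, and numbers $\eta,z_0>0$. Let $m(K):=\lceil K\delta(1/K)\rceil$.

Time is divided into blocks, with $t_0=0$. Block $i$ starts at time $t_i$, has base horizon $K_i:=\lceil e^{z_i}\rceil$, and has length $m_i:=m(K_i)$. During the block, the feedbacks $\mu_{K_i+m_i},\dots,\mu_{K_i+1}$ are applied in this order. At time $t_{i+1}=t_i+m_i$, we update

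$$z_{i+1}:=\max\{z_0,\;z_i+\eta\bar v_i\},\qquad \bar v_i:=\frac1{m_i}\sum_{t=t_i}^{t_{i+1}-1}\hat V(x(t)). \tag{6}$$

**Theorem 4 (Optimality of the limit).** Let Assumption 1 hold. Suppose that $V_N\to V$ uniformly and that $\operatorname{sp}(V_N-V)=O(\omega(1/N))$ for a Dini modulus $\omega$. Then $V$ is the uniform value, and in particular $V=V^\star$. For every $\varepsilon>0$, the controller $\pi_\varepsilon$ can be taken to be the adaptive-horizon scheme with suitable parameters.

The hypotheses on the iteration can be replaced by one on (4) if exceptional costs are excluded. For this purpose, we add a random term $g(x)$ to the stage cost.

**Assumption 5 (Random perturbation).** The function $g$ is a random element of $C(\mathbb X)$. There is $\kappa>0$ such that, for every sufficiently large $j$,

$$g=g_j+\sum_{i=1}^{n_j}\zeta_{j,i}\psi_{j,i},\qquad n_j\le2^{\kappa j}.$$

The functions $\psi_{j,i}\ge0$ are deterministic and continuous, they sum to one, and each set $\{\psi_{j,i}>0\}$ is nonempty with diameter at most $2^{-j}$. The random elements $g_j,\zeta_{j,1},\dots,\zeta_{j,n_j}$ are independent, and each $\zeta_{j,i}$ has a density bounded by $2^{\kappa j}$.

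Such perturbations can be arbitrarily small in $C^r$ for any finite $r$. Take partitions of unity $\psi_{j,i}$ formed by translates and dilates of one smooth bump function. Then sum over all $j$ and $i$, with independent coefficients uniform on $[-a2^{-(r+1)j},a2^{-(r+1)j}]$. The result has $C^r$ norm $O(a)$. The function $g$ is drawn once and is part of the problem data.

**Theorem 6 (Almost every stage cost).** Let Assumptions 1 and 5 hold, and fix a Dini modulus $\omega$. With probability one, the problem with stage cost $\ell+g$ has the following properties.

(a) These statements are equivalent:

1. The Bellman equation has a solution in $C^\omega$.
2. The CVI converges uniformly to a function in $C^\omega$.
3. The uniform value exists and belongs to $C^\omega$.

If they hold, then $\lim_NV_N=V^\star$.

(b) If all iterates $V_N$ belong to one set $C^\omega_L$, then these statements hold and Theorem 4 applies, possibly with another Dini modulus.

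**Remark 7.** The hypothesis of (b) holds for Lipschitz $g$ under incremental stabilizability. Suppose there are $L$, $\rho<1$ and a norm such that, for all $x,x'$ and $u\in\mathbb U(x)$, some $u'\in\mathbb U(x')$ satisfies

$$|f(x',u',w,\xi)-f(x,u,w,\xi)|\le\rho|x-x'|,\qquad \ell(x',u',w)\le\ell(x,u,w)+L|x-x'|$$

for all $w,\xi$. Induction in (5) then gives $\operatorname{Lip}(V_N)\le(L+\operatorname{Lip}g)/(1-\rho)$.

The Dini condition cannot be weakened in either theorem.

**Theorem 8 (Sharpness).** Let $\omega$ be a modulus that violates (1). There is a noise-free system on $\mathbb X=\{-1,1\}\times[-1,1]$ that satisfies Assumption 1 and has the following property. For every continuously differentiable $g(y,s)$ with $|g|,|\partial_sg|\le\frac14$, the CVI for $\ell+g$ converges uniformly to a solution $V\in C^\omega$ of (4), with $\operatorname{sp}(V_N-V)=O(\omega(1/N))$. However,

$$V^\star(x)\ge V(x)+\tfrac38\qquad\text{for all }x\in\mathbb X.$$

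Theorems 4 and 6 follow from a more general criterion, which we prove next. Theorem 8 is proved in Section VI.

## IV. Adaptive Horizons

A block with base horizon $K$ can lose an amount of order $\delta(1/K)$. The update (6) answers such losses by increasing $K$ geometrically, and the Dini condition makes their total small. The following lemma turns this into a proof, using the potential method of [8].

**Lemma 9.** Let Assumption 1 hold and let $V$ be bounded and Borel. Suppose that for every $\eta\in(0,1]$ there is a Dini modulus $\delta$ with $\delta(r)\ge\sqrt r$ and the following property. For every sufficiently large integer $K$, with $m=m(K)$, there are bounded lower semicontinuous functions $F_0,\dots,F_m$ such that

$$\|\bar TF_{k+1}-F_k-V/K\|\le\eta/K,\qquad 0\le k<m, \tag{7}$$

$$\|F_k-V\|\le\eta\,\delta(1/K),\qquad 0\le k\le m. \tag{8}$$

Then $V$ is the uniform value. The controller $\pi_\varepsilon$ can be chosen to use the update (6) and to be greedy for $F_1,\dots,F_m$, in this order, within each block.

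*Proof:* **Step 1: Parameters.** Fix $\varepsilon\in(0,1]$, and put $B:=\|V\|+1$ and $\eta:=\varepsilon/(12B^2)$. Take the corresponding $\delta$ and any Borel $\hat V$ with

$$V+\varepsilon/2\le\hat V\le V+\varepsilon. \tag{9}$$

Write (6) as $z_{i+1}=z_i+\eta(\bar v_i+\rho_i)$. Then $0\le\rho_i\le B$ and $|\bar v_i+\rho_i|\le B$. Moreover, $\rho_i>0$ implies $K_i\le\bar K:=\lceil e^{z_0+1}\rceil$.

Let $a_i:=m_i/K_i$ and $d(z):=\delta(e^{-z})$. The function $d(z)$ is non-increasing and $e^zd(z)$ is non-decreasing, so both have 1-Lipschitz logarithms. Since $\delta(r)\ge\sqrt r$, the ratios $a_i/d(z_i)$ and $m_i/(e^{z_i}d(z_i))$ tend to one as $z_i\to\infty$. Hence, for large $z_0$ and every $z$ between $z_i$ and $z_{i+1}$,

$$|d(z)-a_i|\le2\eta Ba_i,\quad |e^zd(z)-m_i|\le2\eta Bm_i,\quad m_{i+1}-m_i\le2\eta Bm_i. \tag{10}$$

For $z\ge z_0$, define the nonnegative potentials

$$\Psi_1(z):=\frac1\eta\int_z^\infty d(s)\,ds,\qquad\Psi_2(z):=\frac1\eta\int_{z_0}^ze^sd(s)\,ds .$$

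The first is finite because $\delta$ is Dini. We enlarge $z_0$ so that (7) and (8) are available in every block and $\Psi_1(z_0)+Ba_i\le\varepsilon$ for all $i$. In particular, $m_i\le K_i$. The mean value theorem, (10) and $2\eta B^2=\varepsilon/6$ give

$$\Psi_1(z_{i+1})-\Psi_1(z_i)\le-a_i(\bar v_i+\rho_i-\varepsilon/6), \tag{11}$$

$$\Psi_2(z_{i+1})-\Psi_2(z_i)\le m_i(\bar v_i+\rho_i+\varepsilon/6). \tag{12}$$

**Step 2: Accumulated cost.** Fix $x$ and $\sigma$. At time $t=t_i+k$ in block $i$, let

$$\hat\ell_t:=\bar\ell_t+\mathbb E_t\,F_{k+1}(x(t+1))-F_{k+1}(x(t+1)),$$

where $\mathbb E_t$ is the expectation given the history up to and including $w(t)$. Then $\mathbb E\hat\ell_t=\mathbb E\bar\ell_t$. Greediness and (7) imply

$$\hat\ell_t+F_{k+1}(x(t+1))\le F_k(x(t))+\frac{V(x(t))+2\eta}{K_i}. \tag{13}$$

The spare $\eta$ is used in Step 4. Put $M_t:=\sum_{s<t}\hat\ell_s+V(x(t))$. Summing (13), and using (8) and $\delta(1/K_i)\le a_i$, we obtain

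$$M_t-M_{t_i}\le\frac1{K_i}\sum_{s=t_i}^{t-1}V(x(s))+4\eta a_i,\qquad t_i\le t\le t_{i+1}.$$

The right-hand side is at most $Ba_i$. For $t=t_{i+1}$, it is at most $a_i(\bar v_i-\varepsilon/6)$, by (9) and $4\eta\le\varepsilon/3$. Adding (11) gives

$$M_{t_{i+1}}+\Psi_1(z_{i+1})\le M_{t_i}+\Psi_1(z_i)-m_i\rho_i/\bar K .$$

With $R_t:=\sum_{i:\,t_{i+1}\le t}m_i\rho_i$, it follows that

$$M_t\le V(x)+\varepsilon-R_t/\bar K\qquad\text{for all }t. \tag{14}$$

**Step 3: Cesàro mean.** Let $N\ge\bar K$, and choose $I$ with $t_I\le N<t_{I+1}$. Summing (12) and using (9) and $\Psi_2\ge0$ gives

$$\sum_{t<t_I}V(x(t))\ge-R_N-\tfrac76\varepsilon N .$$

The last inequality in (10) telescopes to $Bm_I\le B\bar K+\varepsilon N/6$. This controls the unfinished block, so

$$\sum_{t=1}^NV(x(t))\ge-R_N-2\varepsilon N-2B\bar K. \tag{15}$$

Blocks with $\rho_i>0$ have length at most $\bar K$. Thus $R_N-R_t\le B(N-t+\bar K)$ for $t\le N$. Keeping only the last $\bar K$ terms of the following sum, we get

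$$\frac1{\bar K}\sum_{t=1}^NR_t\ge R_N-2B\bar K. \tag{16}$$

When (14), (15) and (16) are combined, $R_N$ cancels:

$$\sum_{t=1}^N\sum_{s<t}\hat\ell_s=\sum_{t=1}^N\big(M_t-V(x(t))\big)\le N(V(x)+3\varepsilon)+4B\bar K .$$

Taking expectations yields $J_N\le V(x)+3\varepsilon+4B\bar K/N$, uniformly in $x$ and $\sigma$.

**Step 4: The disturbance.** Whatever input is applied, the disturbance can ensure

$$\bar\ell_t+\mathbb E_tF_{k+1}(x(t+1))\ge\bar TF_{k+1}(x(t))-\eta/K_i .$$

By (7), inequality (13) then holds with $(\hat\ell,F,V)$ replaced by $(-\hat\ell,-F,-V)$. The disturbance runs its own update (6), with $\hat V$ chosen for $-V$. Steps 1–3 give $J_N\ge V(x)-3\varepsilon-4B\bar K/N$ against every controller. Since $\varepsilon$ was arbitrary, $V$ is the uniform value. ∎

*Proof of Theorem 4:* Replacing $\omega(r)$ by a multiple of $\omega(r)+\sqrt r$, we may assume that $\omega(r)\ge\sqrt r$ and $\operatorname{sp}(Y_N-V)\le\omega(1/N)$. Define

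$$S_Kv:=\bar Tv-V/K,\qquad \vartheta_{K,l}:=\sup_{N\ge K}\|V_N-V\|+\frac{l+1}{K}\|V\|.$$

For $K<N\le K+l$, equation (5) gives

$$\|S_KY_{N-1}-Y_N\|=\Big\|\frac{V_N}{N+1}-\frac VK\Big\|\le\frac{\vartheta_{K,l}}K. \tag{17}$$

Hence $\|S_K^lY_K-Y_{K+l}\|\le l\vartheta_{K,l}/K$, and (3) yields

$$\inf(Y_{K+l}-Y_K)-\frac{l\vartheta_{K,l}}K\le l\gamma(S_K)\le\sup(Y_{K+l}-Y_K)+\frac{l\vartheta_{K,l}}K. \tag{18}$$

Take $l=\lceil aK\rceil$ with $a>0$. Uniform convergence of $Y_N$ gives $\limsup_KK|\gamma(S_K)|\le a\|V\|$. Since $a$ is arbitrary, $\gamma(S_K)=o(1/K)$.

Now fix $\eta$, and let $\delta:=4\omega/\eta$ and $m=m(K)$. Then $m/K\sim\delta(1/K)\to0$, so $\vartheta_{K,m}\to0$. Uniformly for $l\le m$, (18) implies

$$\|Y_{K+l}-Y_K\|\le\operatorname{sp}(Y_{K+l}-Y_K)+o(m/K)\le2\omega(1/K)+o(\delta(1/K)).$$

Choose $b_K\in\mathbb R$ with $\|Y_K-b_K-V\|\le\omega(1/K)$, and set $F_k:=Y_{K+m-k}-b_K$. For large $K$, (17) gives (7). Also $\|F_k-V\|\le(\frac34\eta+o(1))\delta(1/K)$, which gives (8). The feedback $\mu_{K+m-k}$ is greedy for $F_{k+1}$, so Lemma 9 proves the theorem. ∎

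**Remark 10.** The scheme does not require $\ell^\star$. Without the shift, the CVI has the same feedbacks and the iterates $V_N'=V_N+\frac{N+1}2\ell^\star$. For large $K$, the function $\hat V:=2V'_K-V'_{2K+1}+\frac34\varepsilon$ satisfies (9). Furthermore, (14) gives $\mathbb E\sum_{k<N}\bar\ell_k\le\operatorname{sp}(V)+\varepsilon$ for all $N$, so there is no loss in asymptotic average performance. The horizons $K_i$ need not stay bounded.

### A. Proof of Theorem 6

In this subsection, $T$ is the operator of the unperturbed cost $\ell$. For $g\in C(\mathbb X)$, define

$$c(g):=\gamma(g+T),\qquad \operatorname{res}_g(v):=\operatorname{sp}(g+Tv-v).$$

The function $c$ is monotone and satisfies $c(g+a)=c(g)+a$, so it is 1-Lipschitz. The shifted operator of the perturbed problem is $\bar T=g+T-c(g)$.

For $L\in\mathbb N$, let $G_L$ be the set of perturbations in $C(\mathbb X)$ whose Bellman equation has a solution in $C^\omega_L$. We apply Lemma 13 from the Appendix to $c$, and to $\operatorname{dist}(\cdot,G_L)$ for every nonempty $G_L$. We fix a realization $g$ for which these countably many conclusions and that of Lemma 14 hold. This is an event of probability one.

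*Proof of (a):* The implications $3\Rightarrow2\Rightarrow1$ were noted after Definition 2. For $1\Rightarrow3$, let $h\in C^\omega_L$ solve (4), and put $V:=h-c'(g;h)$. Since $c'(g;\cdot)$ is linear and $c'(g;1)=1$, we have $c'(g;V)=0$.

The function $\operatorname{dist}(\cdot,G_L)$ attains its minimum at $g$, so its derivative there vanishes. Consequently, there are $\tilde g_K\in G_L$ with

$$\|\tilde g_K-(g-V/K)\|=o(1/K),\qquad c(\tilde g_K)=c(g)+o(1/K).$$

Let $h_K\in C^\omega_L$ solve the Bellman equation for $\tilde g_K$. Then, uniformly on $\mathbb X$,

$$\bar Th_K-h_K=g-\tilde g_K+c(\tilde g_K)-c(g)=V/K+o(1/K). \tag{19}$$

In particular, $\operatorname{res}_g(h_K)=O(1/K)$, while $\operatorname{res}_g(V)=0$. By Lemma 14, after adding a constant to $h_K$,

$$\|h_K-V\|\le C\omega(K^{-\theta})$$

for some $C$ and all large $K$. Given $\eta$, set $\delta(r):=C\omega(r^\theta)/\eta+\sqrt r$. The substitution $r\mapsto r^\theta$ in (1) shows that $\delta$ is a Dini modulus. The choice $F_0=\dots=F_m=h_K$ satisfies (8), and it satisfies (7) by (19). Lemma 9 shows that $V\in C^\omega$ is the uniform value. ∎

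*Proof of (b):* The spans of the $V_N$ have a common bound $R$, and $Y_N\in C^\omega_L$. We use the usual residual estimate for anchored iterations, cf. [14]. From

$$Y_{N+1}-Y_N=\frac{N+1}{N+2}(\bar TY_N-\bar TY_{N-1})+\frac{V_N}{(N+1)(N+2)},$$

the numbers $D_N:=\operatorname{sp}(Y_N-Y_{N-1})$ satisfy $(N+2)D_{N+1}\le(N+1)D_N+R/(N+1)$. Therefore

$$\operatorname{res}_g(Y_N)=\operatorname{sp}(V_{N+1}-Y_N)\le D_{N+1}+\frac R{N+2}=O\Big(\frac{\log N}N\Big).$$

By the Arzelà–Ascoli theorem, a subsequence of $Y_N-\min Y_N$ converges to a function in $C^\omega_L$ with residual zero. This function solves (4). Part (a) gives $V_N\to V\in C^\omega$ uniformly, and Lemma 14 gives $\operatorname{sp}(V_N-V)=O(\omega(N^{-\theta/2}))$. Since $\omega(r^{\theta/2})$ is a Dini modulus, Theorem 4 applies. ∎

## V. Finite State Setting

On a finite state set, the regularity requirement is void. In contrast to [7], the input and disturbance sets may be arbitrary compact sets.

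**Corollary 11.** Let Assumption 1 hold and let $\mathbb X$ be finite. For Lebesgue-almost every $g\in\mathbb R^{\mathbb X}$, the problem with cost $\ell+g$ has a uniform value if and only if its Bellman equation has a solution. In that case, the CVI converges to this value, and the adaptive-horizon scheme attains it up to any tolerance.

*Proof:* A standard Gaussian vector $g$ satisfies Assumption 5, with the indicator functions of the states as $\psi_{j,i}$. Apply Theorem 6(a) with $\omega(r)=r$. If $h$ solves (4), then

$$\|Y_N-h\|\le\tfrac N{N+1}\|Y_{N-1}-h\|+\tfrac1{N+1}\|h\|.$$

Hence the iterates are bounded, and Theorem 6(b) applies. ∎

The exceptional set cannot be removed, even with two states.

**Example 12.** Add $p(u):=\frac u3\sin\log|u|$, with $p(0):=0$, to the cost in Example 3. The Lipschitz constant of $p$ is less than one. Hence $\ell^\star=0$, the function $h(x)=x$ solves (4), and $\mu_N\equiv1/N$. However,

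$$V_N(x)=x+\frac1N\sum_{k=1}^Nk\,p(1/k)=x-\frac1{3N}\sum_{k=1}^N\sin\log k$$

does not converge.

## VI. Sharpness Example

To prove Theorem 8, we add a penalty on input changes to Example 3. The state is $x=(y,s)\in\{-1,1\}\times[-1,1]$, where $s$ stores the previous input. Let $\mathbb U=[-1,1]$, $\mathbb W=\{-1,1\}$ and

$$f(x,u,w)=(w,u),\qquad\ell(x,u,w)=y-w+uw+\omega(|u-s|).$$

*Proof of Theorem 8:* **Step 1: The Bellman equation.** Write $g(y,s)=p(s)+yq(s)$. Then $|p|,|q|,|p'|,|q'|\le\frac14$. The function $s+q(s)$ has a unique zero $s^\star\in[-\frac14,\frac14]$. Constants do not affect the shifted cost, so we normalize $p(s^\star)=0$. Define

$$H(x):=y+g(x),\qquad b(u,w):=uw+g(w,u),\qquad H^\star:=1+q(s^\star)\ge\tfrac34 .$$

Then $|H|\le2$, $H(\pm1,s^\star)=\pm H^\star$, and

$$b(s^\star,w)=0,\qquad \tfrac12\le w\,\partial_ub(u,w)\le\tfrac32. \tag{20}$$

The perturbed stage cost equals

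$$H(x)-H(w,u)+b(u,w)+\omega(|u-s|). \tag{21}$$

By (20), $\max_wb(u,w)\ge\frac12|u-s^\star|$. Together with subadditivity of $\omega$, this shows that $\ell^\star=0$ and that

$$h(x):=H(x)+\omega(|s-s^\star|)$$

solves (4), with minimizer $u=s^\star$. Moreover, $h\in C^\omega$.

**Step 2: Rate of the CVI.** By (21), $V_N(x)=H(x)+\phi_N(s)$, where

$$N\phi_N(s)=\min_{u_1,\dots,u_N}\sum_{k=1}^N\big[k\,\omega(|u_k-u_{k+1}|)+e_k(u_k)\big],\qquad u_{N+1}:=s. \tag{22}$$

Here $k$ counts the remaining steps and $e_k(u):=\max_w\{k\,b(u,w)-H(w,u)\}$. We have

$$e_k(u)\ge\tfrac k2|u-s^\star|-2,\qquad e_k(s^\star)\le2. \tag{23}$$

Put $C:=16+4\omega(2)$. We claim that

$$-2\omega(C/N)\le\phi_N(s)-\phi_N(s^\star)-\omega(|s-s^\star|)\le0. \tag{24}$$

The upper bound follows from subadditivity. For the lower bound, take a minimizer in (22). Let $n\le N$ be the largest index with $|u_n-s^\star|\le C/N$, or $n=0$ if there is none. Replacing $u_{n+1},\dots,u_{N+1}$ by $s^\star$ gives a candidate for $\phi_N(s^\star)$. By (23), the sum of the terms $e_k$ decreases by at least

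$$\sum_{k=n+1}^N\Big(\frac{kC}{2N}-4\Big)\ge(N-n)\,\omega(2).$$

By subadditivity, the sum of the penalty terms decreases by at least $n[\omega(|s-s^\star|)-2\omega(C/N)]$. Since $|s-s^\star|\le2$, this proves (24). In particular, $\operatorname{sp}(V_N-h)\le2C\omega(1/N)$.

**Step 3: Limit of the CVI.** Let $\beta_\pm:=\pm\partial_ub(s^\star,\pm1)\in[\frac12,\frac32]$. Locally uniformly in $z$,

$$e_k(s^\star+z/k)\to e(z):=\max\{\beta_+z-H^\star,\;H^\star-\beta_-z\}.$$

The function $e$ is minimized at $z^\star=2H^\star/(\beta_++\beta_-)$, with value

$$e^\star=H^\star\frac{\beta_+-\beta_-}{\beta_++\beta_-}\le\frac{H^\star}2 .$$

By (23), the minimizers of $e_k$ lie within $8/k$ of $s^\star$. Thus $\min e_k\to e^\star$, and (22) gives $\liminf_N\phi_N(s^\star)\ge e^\star$.

For the reverse inequality, fix $a>1$ and choose $u_k:=s^\star+z^\star a^{-l}$ for $a^l\le k<a^{l+1}$. For the finitely many $k$ where this is infeasible, choose $u_k:=s^\star$. In (22), there is at most one nonzero penalty term per power of $a$, plus the term $k=N$. Each is $o(k)$, so their sum is $o(N)$. Hence

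$$\limsup_N\phi_N(s^\star)\le\max_{z\in[z^\star,az^\star]}e(z).$$

Letting $a\downarrow1$ and using (24), we conclude that $V_N\to V:=h+e^\star$ uniformly.

**Step 4: A disturbance strategy.** We show that $V^\star\ge h+H^\star$. This suffices, because $H^\star-e^\star\ge\frac38$.

Fix $\varepsilon>0$ and an integer $Q\ge3$. Put $A:=3Q+1$ and $t_j:=Q^j$. Since (1) fails, $\omega(r)/r\to\infty$ as $r\to0$. Hence, for large $j$, there is $\tau_j\in(0,1]$ with

$$\omega(\tau_j)=A\,t_j\tau_j. \tag{25}$$

Then $\tau_j\to0$, and therefore $t_j\tau_j\to0$. Monotonicity and concavity give $\omega(r)\le\omega(\tau_j)+At_jr$ for all $r$. Taking $r=t_j^{-2}$ and using $\sum_j\omega(Q^{-2j})=\infty$, we obtain

$$\sum_jt_j\tau_j=\infty. \tag{26}$$

Consider any controller. Let $v(k):=u(k)-s^\star$, $v(-1):=s(0)-s^\star$ and $M_n:=\sum_{k<n}\bar\ell_k+h(x(n))$. By (21),

$$M_{k+1}-M_k=b(u(k),w(k))+\Gamma_k,$$

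$$\Gamma_k:=\omega(|v(k)-v(k-1)|)+\omega(|v(k)|)-\omega(|v(k-1)|)\ge0 .$$

By default, the disturbance plays $w(k)=\operatorname{sign}v(k)$. This increases $M$ by at least $|v(k)|/2$.

Round $j$ is the time interval $[t_j,t_{j+1})$. It is *active* if $\tau_j$ is defined and $3Qt_j\tau_j\le2^{-i-1}\varepsilon$, where $i$ is the number of earlier successful rounds, as defined below. In an active round, the disturbance starts an *attack* at the first time $n\in[t_j,2t_j)$ with $|v(n)|\le\tau_j$, if there is one. It then plays $w=-1$ until the round ends or until it observes $|v(k)|>2\tau_j$. In the latter case, it aborts and plays the default from that step to the end of the round. By (20), the terms $b$ during an attack lower $M$ by at most $3Qt_j\tau_j$.

An active round has three possible outcomes.

1. No attack starts. Then $|v(k)|>\tau_j$ on $[t_j,2t_j)$, so $M$ increases by at least $t_j\tau_j/2$.
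2. The attack is aborted at a time $n'$. By subadditivity,
$$\sum_{k=n+1}^{n'}\Gamma_k\ge\omega(|v(n')-v(n)|)+\omega(|v(n')|)-\omega(|v(n)|)\ge\omega(\tau_j).$$
By (25), $M$ increases over the round by at least $t_j\tau_j$.
3. The attack lasts until the round ends. We call this round *successful*.

Only successful rounds and the current attack can lower $M$. The rule for active rounds therefore gives $M_n\ge h(x(0))-\varepsilon$ for all $n$.

Suppose that finitely many rounds are successful. Then all sufficiently late rounds are active and have outcome 1 or 2. By (26), $M_n\to\infty$, and hence $J_N\to\infty$.

Suppose instead that infinitely many rounds are successful. In such a round, $y(n)=-1$ and $|s(n)-s^\star|\le2\tau_j$ for $2t_j<n\le Qt_j$. On this range, $h(x(n))=-H^\star+o(1)$ as $j\to\infty$. Evaluating $J_N=\frac1N\sum_{n=1}^N(M_n-h(x(n)))$ at $N=Qt_j$ gives

$$\limsup_{N\to\infty}J_N\ge h(x(0))-\varepsilon+\Big(1-\frac2Q\Big)H^\star-\frac2Q\|h\| .$$

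This bound thus holds in both cases and for every controller. Letting $\varepsilon\to0$ and $Q\to\infty$ proves $V^\star\ge h+H^\star$. ∎

Steps 1–3 hold for every modulus. Together with Theorem 4, this shows that for these systems the CVI limit equals $V^\star$ if and only if $\omega$ satisfies (1).

## VII. Conclusion

For continuous systems with compact constraints, disturbances and noise, we identified the Dini condition as the exact threshold for guaranteeing that the CVI limit is the optimal infinite-horizon cost. For every stage cost with a uniformly convergent CVI, it is the threshold for the rate of convergence up to constants. For almost every stage cost, it is the threshold for the regularity of the Bellman solution. Under the rate condition, EMPC with an adaptive horizon attains the limit up to any tolerance.

Several questions remain. Our choice of the smallest horizon is not explicit, and computable bounds would be needed for an implementation. The sharpness example uses a disturbance and infinitely many states, so it does not determine the threshold when either feature is absent. Finally, we do not know whether the feedbacks $\mu_N$ suffice in Theorem 6(a) without the additional hypothesis of part (b).

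## Appendix

The first lemma is a version of the infinite-dimensional Rademacher theorem, cf. [15].

**Lemma 13.** Let Assumption 5 hold and let $\Phi:C(\mathbb X)\to\mathbb R$ be Lipschitz. Almost surely, the derivative

$$\Phi'(g;\psi):=\lim_{t\to0}\frac{\Phi(g+t\psi)-\Phi(g)}t$$

exists for all $\psi\in C(\mathbb X)$ and is linear in $\psi$.

*Proof:* Condition on $g_j$ and apply Rademacher's theorem in the variables $\zeta_{j,i}$. Almost surely, for all large $j$, the derivative exists and is linear on the span of the $\psi_{j,i}$. Choose points $x_{j,i}\in\{\psi_{j,i}>0\}$. For every $\psi\in C(\mathbb X)$, the interpolants $\sum_i\psi(x_{j,i})\psi_{j,i}$ depend linearly on $\psi$ and converge uniformly to $\psi$. The difference quotients are Lipschitz in the direction, uniformly in $t$. Existence and linearity therefore pass to the limit. ∎

The second lemma is an isolation argument in the spirit of [16] and [12]. It uses the notation of Section IV-A.

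**Lemma 14.** Let Assumptions 1 and 5 hold, let $\omega$ be a modulus, and put $\theta:=1/(3\kappa+2)$. Almost surely, for every $L\in\mathbb N$ and all sufficiently small $r>0$, any $v,v'\in C^\omega_L$ with $\operatorname{res}_g(v),\operatorname{res}_g(v')\le r$ satisfy

$$\operatorname{sp}(v-v')\le20L\,\omega(r^\theta).$$

*Proof:* Fix $L\ge1$ and a large $j$, and drop $j$ from $\psi_{j,i}$ and $\zeta_{j,i}$. Choose $x_i\in\mathbb X_i:=\{\psi_i>0\}$. Put

$$\varepsilon:=2^{-j/\theta},\quad\Delta:=L\omega(2^{-j}),\quad D:=\max\{1,\operatorname{diam}\mathbb X\},\quad R:=L\omega(D).$$

Concavity gives $R/\Delta\le D2^j$. Call $v\in C^\omega_L$ an *approximate solution* for $g$ if $\operatorname{res}_g(v)<\varepsilon$. By (3), it then satisfies $\|g+Tv-v-c(g)\|<\varepsilon$.

Let $\mathcal B$ be the set of $g$ having two approximate solutions with $\operatorname{sp}(v-v')>10\Delta$. Let $\mathcal B_{ik}$ be the set of $g$ having two approximate solutions with

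$$v(x_k)-v(x_i)>v'(x_k)-v'(x_i)+3\Delta. \tag{27}$$

These sets are open in $C(\mathbb X)$. The function $v-v'$ varies by at most $2\Delta$ on each $\mathbb X_k$. If its span exceeds $10\Delta$, its span over the points $x_k$ therefore exceeds $6\Delta$. Hence $\mathcal B\subseteq\bigcup_k\mathcal B_{ik}$ for every $i$.

Consider a line in $C(\mathbb X)$ with direction $\psi_i$. Take two points $g^0,g^1$ on it with $c(g^1)>c(g^0)+2\varepsilon$, and corresponding approximate solutions $v^0,v^1$. Outside $\mathbb X_i$ we have $g^1=g^0$, so

$$v^1-v^0\le Tv^1-Tv^0-c(g^1)+c(g^0)+2\varepsilon<\max(v^1-v^0)$$

there. The maximum of $v^1-v^0$ is thus attained in $\mathbb X_i$, which implies

$$v^1(x_k)-v^1(x_i)\le v^0(x_k)-v^0(x_i)+2\Delta. \tag{28}$$

Now take $p$ points of $\mathcal B_{ik}$ on this line, with consecutive values of $c$ more than $2\varepsilon$ apart. Apply (27) at each point and (28) between consecutive points. The quantity $v(x_k)-v(x_i)$ then falls by more than $p\Delta$ in total. It lies in $[-R,R]$, so $p\le2R/\Delta$.

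Choosing a maximal such family, we can cover the values of $c$ on the intersection of the line with $\mathcal B_{ik}$ by intervals of total length at most $8R\varepsilon/\Delta$. Along the line, $c$ is non-decreasing and Lipschitz. The integral of its derivative over this intersection is therefore at most $8R\varepsilon/\Delta$. Conditioning on all terms of the level-$j$ decomposition except $\zeta_i$, we obtain

$$\mathbb E\big[\mathbf 1_{\mathcal B_{ik}}(g)\,c'(g;\psi_i)\big]\le2^{\kappa j}\,\frac{8R\varepsilon}\Delta .$$

By Lemma 13, the nonnegative numbers $c'(g;\psi_i)$ almost surely sum to $c'(g;1)=1$. Consequently,

$$\mathbb P(g\in\mathcal B)=\sum_i\mathbb E\big[\mathbf 1_{\mathcal B}(g)\,c'(g;\psi_i)\big]\le n_j^2\,2^{\kappa j}\,\frac{8R\varepsilon}\Delta\le8D\,2^{-j}.$$

By the Borel–Cantelli lemma, almost surely, $g\notin\mathcal B$ for every $L$ and all large $j$. For small $r$, choose $j$ with $2^{-j-1}\le r^\theta<2^{-j}$. Then $r<\varepsilon$, and

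$$\operatorname{sp}(v-v')\le10L\,\omega(2r^\theta)\le20L\,\omega(r^\theta).\qquad∎$$
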